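# The Price of Stale Gradients: Minimax Dynamic Regret under Seasonal Gradient Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret for smooth convex losses that are *seasonal*: each loss is close to the one seen $k$ rounds earlier. Let $V$ bound the gradient variation at lag $k$, and let $P\ge2$ bound the path length of the comparators. For $k=1$, Zhao, Zhang, Zhang and Zhou obtain regret $O(\sqrt{VP}+P)$ from a single gradient per round. We determine how far this guarantee extends. It holds for every $k$ if the player may also evaluate one gradient of an old loss per round. With one gradient per round, the minimax regret over long horizons is instead
$$\Theta\big(\sqrt{VP}+(kV)^{1/4}P^{3/4}\big)\qquad\text{whenever }kV\ge1+P .$$
The lower bound holds for randomized algorithms on every domain, including an interval. On a ball of logarithmic dimension, it survives polynomially many queries to the current loss. The upper bound comes from a regularity property of penalized optimal comparators. Up to an additive logarithmic cost in the variation and $\log\log T$ factors, it is attained without knowing the lag, the variation or the path length.

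## 1. Introduction

Many data streams follow a calendar, so that a round resembles the same hour of the previous day more than the round just before it. Online convex optimization models learning from a stream as a game of $T$ rounds. In round $t$, the player picks $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$ and pays $f_t(x_t)$ for a convex loss it has not yet seen. Its *dynamic regret* against comparators $u=(u_1,\dots,u_T)\in\mathcal X^T$ is
$$\mathrm{Reg}(u)=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(u_t).$$
In terms of the path length $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$, the minimax rate is $\Theta(\sqrt{T(1+P_T)})$ (Zinkevich, 2003; Zhang et al., 2018).

For smooth losses, Zhao et al. (2024) improve this rate to
$$O\Big(\sqrt{(1+P_T+\min\{V_T,F_T\})(1+P_T)}\Big),\tag{1}$$
where $V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2$ and $F_T=\sum_tf_t(u_t)$. Their algorithm Sword uses several gradients per round. Their main finding is that the single gradient $\nabla f_t(x_t)$ suffices, as their algorithm Sword++ shows.

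Bound (1) does not benefit from seasonality. For $f_t(x)=\frac12(x-(-1)^t)^2$ and any fixed comparator, both $V_T$ and $F_T$ are linear in $T$. The natural remedy is to measure the variation at a lag $k$:
$$V_T^{(k)}=\sum_{t=1}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-k}(x)\|^2,\qquad f_t\equiv0\text{ for }t\le0 .$$
We ask *whether (1) can be improved by replacing $V_T$ with $V_T^{(k)}$, still using one gradient per round.*

**Our results.** It cannot, and we find the exact order of the additional regret. The table takes unit diameter and smoothness, $V_T^{(k)}\le V$ and $P_T\le P$, with $P\ge2$ and $kV\ge1+P$.

| Feedback and method | Dynamic regret | Order at $V\asymp P$ |
|---|---|---|
| Two gradients, one of an old loss (Theorem 1) | $O(\sqrt{VP}+P)$ | $P$ |
| One gradient, $k$ separate copies of Sword++ | $O(\sqrt{kVP}+kP)$ | $kP$ |
| One gradient, earlier techniques (Section 4.1) | $O(\sqrt{VP}+\sqrt k\,P)$ | $k^{1/2}P$ |
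| **One gradient, minimax (Theorems 2 and 6)** | $\Theta(\sqrt{VP}+(kV)^{1/4}P^{3/4})$ | $k^{1/4}P$ |

Thus the two feedback models of Zhao et al. are polynomially separated. With constant $V$ and $P$, one allows constant regret and the other can force regret $\Omega(T^{1/8})$. The gap arises because a stored gradient was taken at a point that is no longer relevant, and further queries to the current loss do not close it (Theorem 7).

On the positive side, one algorithm adapts to all lags at once and retains (1) (Theorem 3). Up to logarithmic factors, the rate also holds when $k$ environments recur in any announced order (Theorem 5).

**Technical contributions.** The proofs rest on two ideas.

- For the lower bound, the adversary slowly builds sparse random obstacles in a region that is too costly to inspect. A small change in the losses then draws the player into that region. The change costs variation $p^2$ per round but exposes gradient noise of variance about $p$.
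- For the upper bound, we replace the given comparator by the minimizer of a penalized loss. Testing its optimality against its own time shifts shows that no adversary can amplify variation more than this construction does.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the upper bounds, and Section 5 gives the reduction behind them. Section 6 contains the lower bounds and their implications. The proofs are in Section 7, and Section 8 concludes.

## 2. Related Work

### 2.1 Static Regret

Chiang et al. (2012) introduced gradient-variation bounds. They and Yang et al. (2014) showed that first-order methods need smoothness to attain them. Rakhlin and Sridharan (2013) allowed general gradient predictions, including seasonal ones, and showed how to learn the best predictor. Their bounds involve gradients at the played points, so they depend on the algorithm's own trajectory.

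Yan et al. (2024), building on Joulani et al. (2020), control such quantities through the Bregman divergence lost in linearization. Our Lemma 3 adapts their argument. Outdated gradient information also appears in two-point bandit optimization (Chiang et al., 2013; Yu et al., 2026), where the final bounds use the variation at lag one.

### 2.2 Dynamic Regret

The closest work is Zhao et al. (2024). Yu and Zhao (2026) recover its gradient-variation bound by a simpler method. Related bounds are known for unbounded domains (Y. Zhao et al., 2026) and for intervals (Xie et al., 2026). We know of no earlier minimax result at lag $k>1$.

Two other ideas influenced our analysis. Baby and Wang (2021) use the optimality conditions of the best comparator sequence for exp-concave losses. Testing a minimizer against its translates is the difference-quotient method of elliptic regularity (Nirenberg, 1955). Section 5.2 also uses dyadic representations of comparators (Zhang et al., 2023; Jacobsen and Orabona, 2024).

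## 3. Problem Setup and Algorithmic Framework

### 3.1 Problem Setup

Write $g_t=\nabla f_t(x_t)$, with $g_t=0$ for $t\le0$. We distinguish three kinds of feedback.

1. **One-gradient feedback.** After playing $x_t$, the player sees $g_t$.
2. **Multi-gradient feedback without look-back.** After playing $x_t$, the player evaluates $\nabla f_t$ at $q$ adaptively chosen points of $\mathcal X$. It then loses access to $f_t$.
3. **Multi-gradient feedback with look-back.** The player may evaluate the gradient of any past loss at any time.

The multi-gradient model of Zhao et al. reveals the whole gradient function and so permits look-back, although Sword does not need it. Our lower bounds remain valid if every query also returns the function value.

A *schedule* gives each round one of $k$ labels. Let $\pi(t)$ be the latest round before $t$ with the same label, and let $\pi(t)=0$ if there is none. Define
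$$\delta_t=\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{\pi(t)}(x)\|,\qquad V^\pi=\sum_{t=1}^T\delta_t^2,\qquad A^\pi=\sum_{t=1}^T\|g_t-g_{\pi(t)}\|^2 .$$
Let $D$ be the diameter of $\mathcal X$. For a sequence $w$ with path length $P(w)$, define
$$\Lambda(w)=D^2+DP(w),\qquad S^\pi(w)=\sum_{t:\pi(t)>0}\|w_t-w_{\pi(t)}\|^2,\qquad \mathrm{Lin}(w)=\sum_{t=1}^T\langle g_t,x_t-w_t\rangle .$$
The subsequence of $w$ with a given label has path length at most $P(w)$. Hence
$$S^\pi(w)\le kDP(w)\qquad\text{for }w\in\mathcal X^T.\tag{2}$$
The *cyclic* schedule has $\pi(t)=\max\{t-k,0\}$. For it we write $V_T^{(k)}$, $A_T^{(k)}$ and $S_T^{(k)}=S^\pi(u)$. We also write $\Lambda_T=\Lambda(u)$.

### 3.2 Assumptions

**Assumption 1.** The set $\mathcal X$ is compact and convex, contains the origin, and has diameter $D>0$.

**Assumption 2.** Every $f_t$ is convex and $L$-smooth on $\mathbb R^d$.

**Assumption 3.** $\|\nabla f_t(x)\|\le G$ for all $t$ and all $x\in\mathcal X$.

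Assumptions 1 and 2 hold throughout. Assumption 3 is needed only for Lemma 2 and Theorem 3. Those two results hide $\log\log T$ factors in $O(\cdot)$, and all other hidden constants are absolute.

Every convex $L$-smooth function $f$ on $\mathbb R^d$ satisfies (Nesterov, 2018, Theorem 2.1.5)
$$\|\nabla f(x)-\nabla f(y)\|^2\le2L\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big),\tag{3}$$
$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle .\tag{4}$$

### 3.3 Optimistic Online Gradient Descent

Given predictions $M_t$ of $g_t$, optimistic online gradient descent starts at $\hat x_1\in\mathcal X$ and sets
$$x_t=\Pi_{\mathcal X}[\hat x_t-\eta M_t],\qquad \hat x_{t+1}=\Pi_{\mathcal X}[\hat x_t-\eta g_t].\tag{5}$$
We use two results of Zhao et al. (2024), applied to the linear losses $\langle g_t,\cdot\rangle$.

**Lemma 1** (their Theorem 1, Euclidean case). *For every $w\in\mathcal X^T$, update (5) satisfies*
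$$\mathrm{Lin}(w)\le\frac{\Lambda(w)}\eta+\eta\sum_t\|g_t-M_t\|^2-\frac1{2\eta}\sum_t\|x_t-\hat x_t\|^2 .$$

**Lemma 2** (their Theorem 9, with $\lambda=0$, $\bar\eta=DT/G$ and $\bar\varepsilon=1/(GD)$). *Suppose $\|g_t\|,\|M_t\|\le G$. There is $C=O(1)$ such that the one-gradient algorithm Sword.optimism satisfies, for every $w\in\mathcal X^T$,*
$$\mathrm{Lin}(w)\le C\sqrt{\Lambda(w)\sum\nolimits_t\|g_t-M_t\|^2}+CGD .$$

## 4. Seasonal Gradient-Variation Dynamic Regret

### 4.1 A First Attempt

The obvious prediction is $M_t=g_{t-k}$. It comes from nearly the right function, but it was evaluated at $x_{t-k}$, which may be far from $x_t$. The next lemma transfers this discrepancy from the player to the comparator.

**Lemma 3.** *Fix a schedule and $w\in\mathcal X^T$. Let $e_t=\nabla f_t(w_t)-\nabla f_t(w_{\pi(t)})$ if $\pi(t)>0$, and $e_t=0$ otherwise. For any decisions $x_t\in\mathcal X$ and any $0<\eta\le1/(16L)$,*
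$$\mathrm{Reg}(w)\le\mathrm{Lin}(w)-\eta A^\pi+4\eta\Big(V^\pi+\sum_t\|e_t\|^2\Big).$$

Take $w=u$ and use $\|e_t\|\le L\|u_t-u_{t-k}\|$. With Lemma 1, this gives
$$\mathrm{Reg}(u)\le\frac{\Lambda_T}\eta+4\eta\big(V_T^{(k)}+L^2S_T^{(k)}\big).\tag{6}$$
Stale gradients therefore cost nothing against a fixed comparator. Against a moving one, tuning (6) and applying (2) leaves a term $\sqrt k\,L\Lambda_T$.

### 4.2 Multi-Gradient Feedback: Looking Back

A player with look-back can evaluate the old loss at its present position. The standard analysis then applies.

**Theorem 1.** *With $M_t=\nabla f_{t-k}(\hat x_t)$ and $\eta\le1/(2L)$, update (5) satisfies $\mathrm{Reg}(u)\le\Lambda_T/\eta+2\eta V_T^{(k)}$ for every $u\in\mathcal X^T$.*

After tuning, the regret is $O\big((\Lambda_TV_T^{(k)})^{1/2}+L\Lambda_T\big)$, with no explicit dependence on $k$.

### 4.3 One-Gradient Feedback: Stale Optimism

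Without look-back, the term $L^2S_T^{(k)}$ in (6) can still be reduced to its geometric mean with the variation.

**Theorem 2.** *With $M_t=g_{t-k}$ and $\eta\le1/(48L)$, update (5) satisfies, for every $u\in\mathcal X^T$,*
$$\mathrm{Reg}(u)\le\frac{2\Lambda_T}\eta+4\eta\Big(V_T^{(k)}+L\sqrt{V_T^{(k)}S_T^{(k)}}\Big).$$
*In particular, given budgets $V_T^{(k)}\le V$ and $\Lambda_T\le\Lambda$, a suitable $\eta$ gives*
$$\mathrm{Reg}(u)\le O\Big(\sqrt{V\Lambda}+\sqrt L\,(kV)^{1/4}\Lambda^{3/4}+L\Lambda\Big).$$

The lag and the step size can both be learned. Following the predictor-learning idea of Rakhlin and Sridharan (2013), run Sword.optimism with
$$M_t=\frac{\sum_{k\ge1}\omega_{t,k}\,g_{t-k}}{\sum_{k\ge1}\omega_{t,k}},\qquad \omega_{t,k}=\frac1{k(k+1)}\exp\Big(-\frac1{8G^2}\sum_{s<t}\|g_s-g_{s-k}\|^2\Big).\tag{7}$$
All lags $k\ge t$ have made identical predictions so far, so (7) takes $O(td)$ time in round $t$.

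**Theorem 3.** *Under Assumption 3, this one-gradient algorithm, which knows only $\mathcal X$, $G$ and $T$, satisfies $\mathrm{Reg}(u)\le O(\sqrt{\Lambda_TU_T}+L\Lambda_T)$ for every $u\in\mathcal X^T$, where*
$$U_T=\min_{k\ge1}\Big\{G^2\ln(k+1)+V_T^{(k)}+L\sqrt{V_T^{(k)}S_T^{(k)}}\Big\}.$$
*If the losses are non-negative on $\mathbb R^d$, then $U_T$ may be replaced by $\min\{U_T,\,G^2+LF_T\}$.*

**Remark 1.** The choice $k=1$ recovers (1), because $V_T^{(1)}\le G^2+V_T$ and $S_T^{(1)}\le DP_T$. On the alternating example of Section 1, the choice $k=2$ gives $O(1)$ against comparators of bounded path length, whereas (1) gives $O(\sqrt T)$.

## 5. A General Framework: Comparator Regularization

### 5.1 The Reduction

An arbitrary comparator satisfies no optimality condition, a difficulty that Zhao et al. point out. However, a guarantee against all sequences also covers a sequence of our own choosing, and we can choose one that does satisfy such a condition.

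Fix a schedule, and join $t$ to $\pi(t)$ whenever $\pi(t)>0$. The resulting graph on $[T]$ is a disjoint union of paths. Let $\mathsf Q$ be its Laplacian and put $\mathsf H=\mathsf I-\mathsf Q/2$. The matrix $\mathsf H$ is symmetric and stochastic. It acts on sequences by $(\mathsf Hw)_t=\sum_s\mathsf H_{ts}w_s$.

**Theorem 4.** *Let $R:(\mathbb R^d)^T\to[0,\infty)$ be convex, with $R(\mathsf Hw)\le\rho R(w)$ for all $w$ and some $\rho\ge1$. Let $0<\eta\le1/(16\rho L)$. Suppose that the decisions satisfy*
$$\mathrm{Lin}(w)\le\frac{R(w)}\eta+\eta A^\pi+\beta\qquad\text{for all }w\in\mathcal X^T.\tag{8}$$
*Then, for all $u\in\mathcal X^T$,*
$$\mathrm{Reg}(u)\le\frac{2R(u)}\eta+4\eta\Big(V^\pi+L\sqrt{V^\pi S^\pi(u)}\Big)+\beta .$$

**Remark 2** (role of the averaging). Suppose the vectors $e_t$ of Lemma 3 are large. By (4), pulling $w_t$ and $w_{\pi(t)}$ together lowers the total loss, unless the change from $f_{\pi(t)}$ to $f_t$ rewards keeping them apart. At a minimizer no such improvement is available, so the variation must pay for $\sum_t\|e_t\|^2$.

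### 5.2 Instantiation: Arbitrary Schedules

Theorems 2 and 3 take $R$ proportional to $\Lambda$. For an irregular schedule, $\mathsf H$ can greatly increase the path length, so we need a different penalty.

Let $\ell=1+\lceil\log_2T\rceil$. Take the $\ell$ levels of dyadic intervals, truncated to $[T]$, and set
$$\mathsf K_0=\sum_I\mathbf 1_I\mathbf 1_I^\top,\qquad \mathsf K=\frac1{2\ell}\sum_{j\ge0}2^{-j}\,\mathsf H^j\mathsf K_0\mathsf H^j ,$$
where the first sum runs over the non-empty intervals of every level. If the schedule is announced in advance, the player can compute $\mathsf K$ and run
$$z_t=-\eta\sum_{s<t}\mathsf K_{ts}\tilde g_s,\qquad x_t=\Pi_{\mathcal X}[z_t-\eta g_{\pi(t)}],\qquad \tilde g_t=g_t-g_{\pi(t)}+\frac{z_t-x_t}\eta .\tag{9}$$
The treatment of optimism and constraints is in the spirit of Cutkosky (2019).

**Theorem 5.** *For every schedule with $k$ labels and every $\eta\le1/(32L)$, the one-gradient algorithm (9) satisfies, for all $u\in\mathcal X^T$,*
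$$\mathrm{Reg}(u)\le\frac{2\ell^2\Lambda_T}\eta+4\eta\Big(V^\pi+L\sqrt{kV^\pi DP_T}\Big).$$

## 6. Lower Bounds and Implications

### 6.1 A Lower Bound for One-Gradient Feedback

**Theorem 6.** *Let $k\ge1$, $L,V>0$, $P\ge2D$ and $\Lambda=D^2+DP$. There is $T_0$, depending only on $k,L,D,V,P$, such that the following holds for every $T\ge T_0$ and every domain satisfying Assumption 1. For every randomized one-gradient algorithm, there are fixed losses and comparators satisfying Assumption 2, Assumption 3 with $G=LD$, $V_T^{(k)}\le V$ and $P_T\le P$, for which*
$$\mathbb E[\mathrm{Reg}(u)]\ge c\Big(\sqrt{V\Lambda}+\min\Big\{\sqrt{kV\Lambda},\ \sqrt L\,(kV)^{1/4}\Lambda^{3/4}\Big\}\Big).\tag{10}$$
*Here $c>0$ is an absolute constant, and the algorithm may know all parameters.*

If $kV\ge L^2\Lambda$, the second entry of the minimum is the smaller one, and it is at least $L\Lambda$. Theorem 2 therefore matches (10).

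**Corollary 1.** *In the setting of Theorem 6, suppose $kV\ge L^2\Lambda$. The minimax dynamic regret under one-gradient feedback is*
$$\Theta\Big(\sqrt{V\Lambda}+\sqrt L\,(kV)^{1/4}\Lambda^{3/4}\Big).$$

**Remark 3** (separation of the feedback models). At $V=L^2\Lambda$, Corollary 1 gives $\Theta(k^{1/4}L\Lambda)$, while Theorem 1 gives $O(L\Lambda)$. If also $P=2D$, the proof has $T_0=O(k^2)$. Taking $k$ of order $\sqrt T$ then yields regret $\Omega(LD^2T^{1/8})$ with one gradient, against $O(LD^2)$ with two.

### 6.2 Implication to Multi-Gradient Feedback

The second gradient in Theorem 1 is useful because it is taken of an old loss. Queries to the current loss cannot replace it.

**Theorem 7.** *Let $\mathcal X$ be the centered Euclidean ball of diameter $D$ in dimension $d\ge18\ln(24qT^{3/2})$. Then the conclusion of Theorem 6 holds for all randomized algorithms that make $q$ queries per round without look-back.*

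### 6.3 Implication to Seasons with a Trend

A seasonal pattern superposed on a common trend is usually removed by differencing twice. This suggests the quantity
$$W_T^{(k)}=\sum_{t=1}^T\sup_{x\in\mathcal X}\|\nabla(f_t-f_{t-1}-f_{t-k}+f_{t-k-1})(x)\|^2 .$$
For this quantity, the factor $\sqrt k$ of Section 4.1 is unavoidable.

**Theorem 8.** *Let $P\ge2D$, $\Lambda=D^2+DP$ and $W\ge L^2\Lambda$. For all sufficiently large $T$, the minimax one-gradient regret subject to $W_T^{(k)}\le W$ and $P_T\le P$ is $\Theta(\sqrt{W\Lambda}+\sqrt k\,L\Lambda)$. With look-back it is $\Theta(\sqrt{W\Lambda})$.*

## 7. Proofs

For $w\in\mathcal X^T$, let $b_t=f_t(w_t)-f_t(x_t)-\langle g_t,w_t-x_t\rangle\ge0$. By definition and by (3),
$$\mathrm{Reg}(w)=\mathrm{Lin}(w)-\sum_tb_t,\qquad\|g_t-\nabla f_t(w_t)\|^2\le2Lb_t .\tag{11}$$

### 7.1 Proof of Lemma 3

If $\pi(t)=0$, then $\|g_t-g_{\pi(t)}\|\le\delta_t$. If $s=\pi(t)>0$, write
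$$g_t-g_s=\big(g_t-\nabla f_t(w_t)\big)+e_t+\big(\nabla f_t(w_s)-\nabla f_s(w_s)\big)+\big(\nabla f_s(w_s)-g_s\big).$$
By (11), $\|g_t-g_s\|^2\le4(2Lb_t+\|e_t\|^2+\delta_t^2+2Lb_s)$. Each round is the predecessor of at most one round, so
$$A^\pi\le16L\sum_tb_t+4V^\pi+4\sum_t\|e_t\|^2 .$$
Multiply by $\eta$, use $16\eta L\le1$, and substitute in the identity in (11). ∎

### 7.2 Proof of Theorem 1

Adding and subtracting $\nabla f_t(\hat x_t)$ gives $\|g_t-M_t\|^2\le2L^2\|x_t-\hat x_t\|^2+2\delta_t^2$. Since $2\eta L^2\le1/(2\eta)$, the negative term in Lemma 1 cancels the first part. Finally, $\mathrm{Reg}(u)\le\mathrm{Lin}(u)$. ∎

### 7.3 Proof of Theorem 2

We apply Theorem 4. For the cyclic schedule, $\mathsf Hw=(w^++w^-)/2$, where $w_t^\pm=w_{t\pm k}$ if $t\pm k\in[T]$ and $w_t^\pm=w_t$ otherwise.

Each of $w^+$ and $w^-$ consists of at most two contiguous pieces of $w$, joined by one jump between two points of $w$. Each piece and the jump have length at most $P(w)$, so $P(w^\pm)\le3P(w)$. Convexity then gives
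$$\Lambda(\mathsf Hw)\le3\Lambda(w).\tag{12}$$
Lemma 1 gives (8) with $R=\Lambda$ and $\beta=0$. Theorem 4 with $\rho=3$ proves the first claim.

For the second, let $U=V+L\sqrt{kV\Lambda}$ and $\eta=\min\{1/(48L),\sqrt{\Lambda/(2U)}\}$. By (2), the regret is at most $2\Lambda/\eta+4\eta U\le4\sqrt{2\Lambda U}+96L\Lambda$. ∎

### 7.4 Proof of Theorem 3

The function $M\mapsto\exp(-\|g_t-M\|^2/(8G^2))$ is concave on the ball $\|g_t-M\|\le2G$. By Jensen's inequality, the total weight $\Omega_t=\sum_k\omega_{t,k}$ satisfies
$$\Omega_{t+1}\le\Omega_t\exp\big(-\|g_t-M_t\|^2/(8G^2)\big).$$
Since $\Omega_1=1$ and $\Omega_{T+1}\ge\omega_{T+1,k}$, it follows that
$$\sum_t\|g_t-M_t\|^2\le A_T^{(k)}+8G^2\ln(k(k+1))\qquad\text{for every }k .$$
Apply Lemma 2 and the AM–GM inequality. For every $k$ and every $\eta>0$, condition (8) holds for the cyclic schedule with
$$R=C^2\Lambda/4,\qquad\beta=CGD+8\eta G^2\ln(k(k+1)).$$
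By (12), Theorem 4 applies whenever $\eta\le1/(48L)$. Here $k$ and $\eta$ occur only in the analysis. Taking the minimizing $k$ and $\eta=\min\{1/(48L),\sqrt{\Lambda_T/U_T}\}$ proves the first claim.

For non-negative losses, $0\le f_t(x-\nabla f_t(x)/L)\le f_t(x)-\|\nabla f_t(x)\|^2/(2L)$. Together with (11) at $w=u$, this gives
$$A_T^{(1)}\le4\sum_t\|g_t\|^2\le16L\sum_tb_t+16LF_T .$$
For $\eta\le1/(16L)$, condition (8) with $k=1$ now yields $\mathrm{Reg}(u)\le R(u)/\eta+16\eta LF_T+\beta$. Optimizing over $\eta$ proves the second claim. ∎

### 7.5 Proof of Theorem 4

**The regularized comparator.** Let $\mathcal C=\{w\in\mathcal X^T:S^\pi(w)\le S^\pi(u)\}$. This set is compact and convex, and it contains $u$. Choose
$$w\in\arg\min_{w'\in\mathcal C}\Big\{\sum_tf_t(w'_t)+\frac2\eta R(w')\Big\}.$$
Comparing $w$ with $u$ gives
$$\mathrm{Reg}(u)-\frac2\eta R(u)\le\mathrm{Reg}(w)-\frac2\eta R(w).\tag{13}$$

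**The optimality condition.** The graph has maximum degree at most two, so the eigenvalues of $\mathsf Q$ lie in $[0,4]$ and those of $\mathsf H$ lie in $[-1,1]$. The function $S^\pi$ is the quadratic form of $\mathsf Q$, and $\mathsf H$ commutes with $\mathsf Q$. Hence $S^\pi(\mathsf Hw)\le S^\pi(w)$. Since $\mathsf H$ is stochastic, we conclude that $\mathsf Hw\in\mathcal C$.

Put $\gamma_t=\nabla f_t(w_t)$. Compare $w$ with $w+\epsilon(\mathsf Hw-w)$, use the convexity of $R$, and let $\epsilon\downarrow0$. This gives
$$0\le-\frac12\sum_t\langle\gamma_t,(\mathsf Qw)_t\rangle+\frac2\eta\big(R(\mathsf Hw)-R(w)\big).$$
Writing the Laplacian form as a sum over edges, we obtain
$$\sum_{t:\pi(t)>0}\langle\gamma_t-\gamma_{\pi(t)},\,w_t-w_{\pi(t)}\rangle\le\frac{4\rho}\eta R(w).\tag{14}$$

**Regularity of the gradients.** Let $s=\pi(t)>0$, and let $e_t$ be as in Lemma 3. The vector $\gamma_t-\gamma_s-e_t=\nabla f_t(w_s)-\nabla f_s(w_s)$ has norm at most $\delta_t$. By (4),
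$$\|e_t\|^2\le L\langle e_t,w_t-w_s\rangle\le L\langle\gamma_t-\gamma_s,w_t-w_s\rangle+L\delta_t\|w_t-w_s\| .$$
Sum over $t$, and use (14), the Cauchy–Schwarz inequality and $w\in\mathcal C$:
$$\sum_t\|e_t\|^2\le\frac{4\rho L}\eta R(w)+L\sqrt{V^\pi S^\pi(u)} .$$

**Upper bound of the overall regret.** Lemma 3 and (8) now give
$$\mathrm{Reg}(w)\le\Big(\frac1\eta+16\rho L\Big)R(w)+4\eta\Big(V^\pi+L\sqrt{V^\pi S^\pi(u)}\Big)+\beta .$$
Since $16\rho L\le1/\eta$, substituting in (13) finishes the proof. ∎

### 7.6 Proof of Theorem 5

For a positive definite matrix $\mathsf M$, write $\|w\|_{\mathsf M}^2=\sum_{s,t}(\mathsf M^{-1})_{st}\langle w_s,w_t\rangle$. The singletons are dyadic intervals, so $\mathsf K\succeq\mathsf K_0/(2\ell)\succ0$. We apply Theorem 4 with $R(w)=\frac12\|w\|_{\mathsf K}^2$.

**Stability under averaging.** The series defining $\mathsf K$ shows that $\mathsf H\mathsf K\mathsf H\preceq2\mathsf K$. Thus $\mathsf K^{-1/2}\mathsf H\mathsf K^{1/2}$ has operator norm at most $\sqrt2$, and $R(\mathsf Hw)\le2R(w)$.

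**Size of the penalty.** Write $u=\sum_Ic_I\mathbf 1_I$, where the root has coefficient $u_1$ and an interval $I$ with parent $J$ has $c_I=u_{\min I}-u_{\min J}$. Below the root, only right children have non-zero coefficients. Such a coefficient has norm at most $D$, and also at most the path length of $u$ inside $J$. Each level below the root therefore contributes at most $DP_T$ to $\sum_I\|c_I\|^2$, and the whole sum is at most $\ell\Lambda_T$.

Let $\mathsf E$ have columns $\mathbf 1_I$. Then $\mathsf K_0=\mathsf E\mathsf E^\top$, and $\mathsf E^\top\mathsf K_0^{-1}\mathsf E$ is an orthogonal projection. Hence
$$R(u)\le\ell\|u\|_{\mathsf K_0}^2\le\ell\sum_I\|c_I\|^2\le\ell^2\Lambda_T .$$

**The linearized regret.** Let $h_t=(z_t-x_t)/\eta$ and $w\in\mathcal X^T$. The projection in (9) gives $\langle h_t-g_{\pi(t)},x_t-w_t\rangle\ge0$. Therefore
$$\langle g_t,x_t-w_t\rangle\le\langle\tilde g_t,x_t-w_t\rangle=\langle\tilde g_t,z_t-w_t\rangle-\eta\langle\tilde g_t,h_t\rangle .$$
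The entries of $\mathsf K_0$ lie in $[0,\ell]$ and $\mathsf H$ is symmetric and stochastic, so $\mathsf K_{tt}\le1$. With $\Gamma=\sum_{s,t}\mathsf K_{st}\langle\tilde g_s,\tilde g_t\rangle$, the definition of $z_t$ and Young's inequality give
$$\sum_t\langle\tilde g_t,z_t\rangle\le-\frac\eta2\Gamma+\frac\eta2\sum_t\|\tilde g_t\|^2,\qquad-\sum_t\langle\tilde g_t,w_t\rangle\le\frac\eta2\Gamma+\frac{R(w)}\eta .$$
Finally, $\frac12\|\tilde g_t\|^2-\langle\tilde g_t,h_t\rangle\le\frac12\|\tilde g_t-h_t\|^2=\frac12\|g_t-g_{\pi(t)}\|^2$. Thus (8) holds with $\beta=0$. Apply Theorem 4 with $\rho=2$, and then (2). ∎

### 7.7 Proof of Theorem 6

**Normalization.** Choose $y_0,y_1\in\mathcal X$ at distance $D$. The coordinate $x\mapsto\langle x-y_0,y_1-y_0\rangle/D$ maps $\mathcal X$ onto $[0,D]$. Our losses depend only on this coordinate, and our comparators lie on the segment $[y_0,y_1]$. We may therefore write the argument for an interval.

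The substitution $f(x)=Lr^2\bar f(x/r)$ multiplies both sides of (10) by $Lr^2$, so we take $L=1$ and $\mathcal X=[0,3]$. Put $B=\lfloor P/6\rfloor\ge1$. Then $18B\le\Lambda\le54B$.

We construct two random instances, both independent of the player's randomness. Every realization respects the budgets, so it suffices to bound the average regret.

**A linear instance.** Let $f_t(x)=a\sigma_tx$, with independent uniform signs $\sigma_t$ and $a=\sqrt{V/(16T)}$. Then $V_T^{(k)}\le V$ and $W_T^{(k)}\le V$. Assume $T\ge\max\{B,V\}$, so that $a\le1$.

Split $[T]$ into $B$ intervals, each of length at least $T/(2B)$. On each, let the comparator be the better endpoint of $[0,3]$. Its path length is at most $3B$. The player's expected loss is zero under any feedback. By Khintchine's inequality, the expected regret is $\Omega(aB\sqrt{T/B})=\Omega(\sqrt{VB})$.

If $V>12Bk$, then $(kV)^{1/4}B^{3/4}\le\sqrt{VB}$ and we are done. From now on, assume $V\le12Bk$.

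**The hidden-obstacle instance.** Define the convex, $1$-smooth and $1$-Lipschitz function
$$\phi(x)=\begin{cases}0,&x\le1,\\ (x-1)^2/2,&1\le x\le2,\\ x-3/2,&x\ge2.\end{cases}$$
Fix $p\in(0,1/2]$ and an integer $n\ge2$. A *period* consists of $k$ consecutive rounds, indexed by their *phase* $i\in[k]$. A *block* consists of $2n+1$ periods, and there are $B$ blocks.

For each block, draw fresh independent Bernoulli variables $\xi_1,\dots,\xi_k$ of mean $p$. Put $\theta_m=\min\{m,2n+1-m\}/n$. The loss in phase $i$ of period $m$ is
$$f(x)=\begin{cases}\theta_m\xi_i\phi(x)+2px,&m\ne n+1,\\ \xi_i\phi(x)-px,&m=n+1.\end{cases}\tag{15}$$
We call period $n+1$ the *test period*. After the last block, every loss is $2px$. All losses are convex and $1$-smooth, with derivatives bounded by $2$ in absolute value.

**The variation.** Fix a block and a phase. The amplitude $\theta_m$ changes $2n$ times, each time by $1/n$, and it returns to zero before the $\xi_i$ are redrawn. The linear coefficient changes twice by $3p$. In the first block it also rises from $0$ to $2p$. Using $(a+b)^2\le2a^2+2b^2$, we obtain
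$$V_T^{(k)}\le Bk\big(4/n+44p^2\big).\tag{16}$$

**The player's loss.** We claim that the expected loss over the $2n+1$ rounds of a given block and phase is at least $-3p/2$. On $[0,3]$, the non-test losses are non-negative and the test loss is at least $-3p$.

Fix the player's randomness and all Bernoulli variables other than the relevant $\xi_i$. Compare the two runs $\xi_i=0$ and $\xi_i=1$. Only the rounds of this block and phase involve $\xi_i$, and $\phi=\phi'=0$ on $[0,1]$. The two runs therefore make the same decisions up to and including the first such round in which the player chooses a point greater than $1$. There are two cases.

- *Such a round occurs before the test period.* Both runs pay at least $2p$ in that round. Their total for this block and phase is at least $2p-3p=-p$.
- *No such round occurs before the test period.* Both runs choose the same test point $x$. Averaged over $\xi_i$, the test loss is $p(\phi(x)-x)\ge-3p/2$, because $\phi(x)\ge x-3/2$.

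This proves the claim. The player's expected loss per block is thus at least $-3kp/2$, and its losses after the last block are non-negative.

**The comparator's loss.** Outside the test periods, the comparator stays at $0$ and pays nothing. In a given block, let $Y=\sum_i(\xi_i-p)$. During the test period, the comparator stays at $y=3$ if $Y<0$, and at $y=2$ otherwise. Its path length is at most $6B\le P$. Its loss in the block is
$$\sum_i\big(\xi_i(y-\tfrac32)-py\big)=-\tfrac32kp+Y(y-\tfrac32)=-\tfrac32kp+Y-\tfrac12|Y| .$$
Since $\mathbb EY=0$, the expected regret per block is at least $\frac12\mathbb E|Y|$.

Let $s^2=\mathbb EY^2=kp(1-p)\ge kp/2$. The binomial fourth moment satisfies $\mathbb EY^4\le s^2+3s^4$. By Hölder's inequality,
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{s^2}{\sqrt{1+3s^2}}\ge\frac14\min\{kp,\sqrt{kp}\}.$$
Consequently, for every $n\ge2$,
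$$\mathbb E[\mathrm{Reg}(u)]\ge\frac B8\min\{kp,\sqrt{kp}\}.\tag{17}$$

**Choice of parameters.** Set $p=\sqrt{V/(48Bk)}\le1/2$ and $n=\lceil p^{-2}\rceil$. Then (16) gives $V_T^{(k)}\le V$, and (17) becomes
$$\mathbb E[\mathrm{Reg}(u)]\ge\frac18\min\Big\{\sqrt{kVB/48},\ (kV/48)^{1/4}B^{3/4}\Big\}.$$
Both instances fit whenever $T\ge T_0=\max\{Bk(2n+1),V\}$. The larger of their two lower bounds is at least half their sum, which proves (10). ∎

### 7.8 Proof of Theorem 7

Rescale so that $L=1$ and $\mathcal X$ has radius $3$. Keep $B=\lfloor P/6\rfloor=\Theta(\Lambda)$. The linear instance works under any feedback, so we may again assume $V\le12Bk$ and take $p$ and $n$ as above.

For each block, also draw an independent uniform unit vector $v$. Replace the two cases of (15) by
$$\theta_m\xi_i\phi(\langle v,x\rangle)\qquad\text{and}\qquad\xi_i\phi(\langle v,x\rangle)-p\langle v,x\rangle .$$
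The comparator uses $yv$ in place of $y$. The bounds on variation and path length still hold, and the comparator's loss is unchanged.

Fix the player's randomness and all earlier blocks. Consider the hypothetical run in which every query in the first $n$ periods of the current block returns value zero and gradient zero. It makes at most $qnk$ queries, and these do not depend on $v$ or $\xi$. Let $E$ be the event that one of them satisfies $\langle v,x\rangle>1$. This event depends only on $v$.

For a unit vector $e$ and $0\le\epsilon<1$, we have $\Pr(\langle v,e\rangle\ge\epsilon)\le e^{-d\epsilon^2/2}$ (Ball, 1997, Lemma 2.2). Taking $\epsilon=1/3$ and using $nk\le T$ gives
$$\Pr(E)\le qnk\,e^{-d/18}\le\frac1{24\sqrt k}.$$

Outside $E$, induction over the queries shows that the true run agrees with the hypothetical one until the test period. The $i$-th test decision is then a function of $v,\xi_1,\dots,\xi_{i-1}$, so its conditional expected loss is at least $-3p/2$. On $E$, each test loss is at least $-3p$. All non-test losses are non-negative. The expected regret per block is therefore at least
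$$\tfrac12\mathbb E|Y|-\tfrac32kp\Pr(E)\ge\tfrac18\min\{kp,\sqrt{kp}\}-\tfrac1{16}p\sqrt k\ge\tfrac1{16}\min\{kp,\sqrt{kp}\}.$$
This is (17) up to a factor of two, and the proof concludes as before. ∎

### 7.9 Proof of Theorem 8

**Upper bounds.** With look-back, take $M_t=\nabla(f_{t-1}+f_{t-k}-f_{t-k-1})(\hat x_t)$. The proof of Theorem 1 gives regret at most $\Lambda/\eta+2\eta W$ for $\eta\le1/(2L)$. Since $W\ge L^2\Lambda$, tuning gives $O(\sqrt{W\Lambda})$.

With one gradient, take $M_t=g_{t-1}+g_{t-k}-g_{t-k-1}$. For each of the four lags $j=0,1,k,k+1$ with $t-j\ge1$, write
$$g_{t-j}=\big(g_{t-j}-\nabla f_{t-j}(u_{t-j})\big)+\big(\nabla f_{t-j}(u_{t-j})-\nabla f_{t-j}(u_t)\big)+\nabla f_{t-j}(u_t).$$
Then $g_t-M_t$ is a signed sum of at most eight vectors. Four are of the first kind, three are of the second kind, and the last is $\nabla(f_t-f_{t-1}-f_{t-k}+f_{t-k-1})(u_t)$. By (11) at $w=u$, smoothness and (2),
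$$\sum_t\|g_t-M_t\|^2\le8\Big(8L\sum_tb_t+(2k+2)L^2DP+W\Big).$$
For $\eta\le1/(64L)$, Lemma 1 and (11) give $\mathrm{Reg}(u)\le\Lambda/\eta+8\eta(W+4kL^2\Lambda)$. Tuning $\eta$ gives the claimed bound.

**Lower bounds.** Normalize as in Section 7.7. The linear instance with $V=W$ gives $\Omega(\sqrt{W\Lambda})$ under any feedback.

For the remaining term, use (15) with $p=1/4$ and $n=32k$. The function $f_t-f_{t-k}$ is the sum of an obstacle part and a linear part. The derivative of the obstacle part is at most $1/n$ in absolute value. It therefore changes by at most $2/n$ between consecutive rounds, and it changes in at most $4Bkn$ rounds.

The slope of the linear part is constant within each period. It jumps twice by $2p$ at the start, and by $3p$, $6p$ and $3p$ in each block. Hence
$$W_T^{(k)}\le32Bk/n+124p^2B\le9B\le\Lambda\le W .$$
By (17), the expected one-gradient regret is at least $B\sqrt k/32=\Omega(\sqrt k\,\Lambda)$. ∎

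## 8. Conclusion

The gradient-variation guarantee of Sword++ extends to every lag when old losses can be queried again. With one gradient per round, it acquires the additional term $\sqrt L\,(kV)^{1/4}\Lambda^{3/4}$, and the resulting rate is minimax optimal whenever $kV\ge L^2\Lambda$.

Two cases are not settled here. When $kV<L^2\Lambda$, our one-gradient bounds are $\Omega(\sqrt{kV\Lambda})$ and $O(L\Lambda)$, so we do not decide the conjecture of Zhao et al. about small variation at lag one. Also, Theorem 5 needs the schedule in advance, and we do not know whether the same rate holds when each label is revealed only in its own round.
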